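\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand\Ebb{\mathbb{E}}
\newcommand\Rbb{\mathbb{R}}
\newcommand\Ic{\mathcal{I}}
\newcommand\Fc{\mathcal{F}}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Statistical Price of FedLion's Integer Updates under Gaussian Noise: When Averaging Momentum Pays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In FedLion, each of $n$ clients runs $E$ steps of Lion and uploads two vectors: an integer-valued sum of signs, which moves the model, and a full-precision momentum. We ask how much statistical accuracy the signs lose, and how much of it the momentum upload buys back. We answer this asymptotically in the number of rounds, for additive Gaussian gradient noise, near a nondegenerate minimizer shared by the clients. To reach a given expected $\ell_1$ gradient norm, the averaged iterate needs $1+X$ times as many samples as averaged SGD, where the price $X$ is explicit. For a momentum horizon $\tau=1/(1-\beta_2)\ge2$ and the best $\beta_1$, we prove that, up to universal constants,
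\[
X\asymp\Big(\frac1{n\tau}+\frac{\min\{E-1,\tau\}^2}{\tau^3}\Big)^{2/3}.
\]
Thus averaging the momentum divides the price by about $n^{2/3}$ up to $\tau/\sqrt n$ local steps, but changes it only by a constant factor beyond $\tau$ local steps. Moreover, no sign method built on nonnegative gradient averages of mean age $\tau$ has a price below order $(n\tau)^{-2/3}$. Freezing the momentum within each round attains this bound, at its own mean age, for every $E$ and with FedLion's uplink cost.
\end{abstract}

\section{Introduction}

\subsection{Federated Learning with Sign Updates}
We consider Federated Learning (FL) with one server and $N$ clients \cite{fedavg}, whose goal is to solve
\begin{equation}
\min_{x\in\Rbb^d} f(x)=\frac1N\sum_{i=1}^N f_i(x)
\end{equation}
from stochastic gradients while communicating rarely. FedLion, due to Tang and Chang \cite{fedlion}, brings the Lion optimizer \cite{lion} to this setting. Every local step is a vector of signs, so the displacement of a client after $E$ steps is described by a vector $\Delta$ of integers in $[-E,E]$. The client also uploads its momentum, which the server averages.

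The two uploads play very different roles. The integer vector is cheap, and it alone moves the model. The momentum takes up most of the uplink, and it acts only by influencing later signs. It is therefore natural to ask what fraction of the gradient samples is wasted by counting signs, and when the expensive upload reduces that waste.

\subsection{Statistical Efficiency of Sign Methods}
The existing theory of Lion mostly concerns worst-case nonconvex rates. These are $O(T^{-1/4})$ after $T$ iterations \cite{dong}, and $O((nT)^{-1/4})$ when $n$ workers aggregate before every sign \cite{jiang}. The bound stated in \cite{fedlion}, which we do not use, has a noise term with an unspecified constant. On the empirical side, Ishikawa et al.\ \cite{cub} found that the need to synchronize momentum in distributed Lion depends strongly on the second momentum coefficient $\beta_2$.

Wasted samples are measured by the asymptotic covariance of the averaged iterate. Polyak and Juditsky \cite{pj} computed it for SGD and for memoryless transformations of the gradient. General central limit theorems are available for Markovian noise \cite{fort}, and long-run covariances of federated methods with control corrections are studied in \cite{longrun}. Closest to our calculation are the mean response of momentum signSGD to Gaussian noise in \cite{dang}, and the factor by which momentum changes the volatility of spectral updates in \cite{paquette}. We also use two older ideas: the arcsine law for clipped Gaussian noise \cite{vanvleck}, and the fact that noise added before a sign linearizes it \cite{chen20,zsign}.

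However, we know of no result that describes how this covariance depends on the number of clients and on the period at which Lion's momentum is averaged.

In this paper, we determine that dependence for Gaussian noise near a shared nondegenerate minimizer. Theorem \ref{thm:clt} gives the exact asymptotic covariance. Theorem \ref{thm:law}, our main result, gives matching upper and lower bounds for FedLion, uniformly in $n$, $E$ and $\beta_2\ge1/2$. It shows that the benefit of averaging starts to fade at a period $\sqrt n$ times shorter than the momentum horizon. Theorem \ref{thm:frozen} shows that this loss can be avoided without extra communication.

\section{The Price of Integer Updates}

\subsection{Periodic Averaging as a Weighting of Gradients}
We index a gradient evaluation by $p=(t,i,s)$, where $t\in\mathbb Z$ is the round, $i\in\{1,\dots,n\}$ is the slot of a sampled client, and $s\in\{1,\dots,E\}$ is the local step. Let $\Ic_t$ be the set of the $nE$ indices of round $t$, and let $|p|=tE+s$ be the time of $p$. In round $t\ge0$, every slot starts from the global model $x_t$. At step $p$ it computes a stochastic gradient $g_p$ at its current point, forms a vector $h_p$, and moves by $-\gamma\Sign(h_p)$. The server then sets
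\begin{equation}\label{eq:update}
x_{t+1}=x_t-\frac\gamma n\sum_{i=1}^n\Delta_t^i,\qquad \Delta_t^i=\sum_{s=1}^E\Sign(h_{t,i,s}).
\end{equation}
FedLion starts from $m_0=0$, sets $m_{t,i,0}=m_t$, and uses
\begin{gather*}
h_{t,i,s}=\beta_1m_{t,i,s-1}+(1-\beta_1)g_{t,i,s},\\
m_{t,i,s}=\beta_2m_{t,i,s-1}+(1-\beta_2)g_{t,i,s},\qquad m_{t+1}=\frac1n\sum_{i=1}^n m_{t,i,E}.
\end{gather*}

To compare it with other designs, we allow any $h_p=\sum_qW_{pq}g_q$, with $g_q=0$ in negative rounds. We call the deterministic array $W$ an \emph{averaging rule} if
\begin{itemize}
\item $W_{pq}\ge0$, $\sum_qW_{pq}=1$, and $W_{pq}=0$ when $|q|>|p|$;
\item $W$ is invariant under a common shift of the rounds of $p$ and $q$;
\item $W_{pq}$ decays at least geometrically in the age $|p|-|q|$.
\end{itemize}
Its \emph{mean age} is $\max_p\sum_qW_{pq}(|p|-|q|)$, which measures how stale its gradients are. The class includes rules that would need communication at every step.

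Throughout, $a=1-\beta_1\in[0,1]$, $b=1-\beta_2\in(0,1]$ and $\tau=1/b$. Put $w_0=a$ and $w_k=(1-a)b\beta_2^{k-1}$ for $k\ge1$. Unrolling the momentum shows that FedLion is the rule
\begin{equation}\label{eq:W}
W_{pq}=\begin{cases}
w_{|p|-|q|}&\text{if $q$ has the round and slot of $p$, and $|q|\le|p|$},\\
w_{|p|-|q|}/n&\text{if $q$ lies in an earlier round},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
Its mean age is $\beta_1\tau\le\tau$.

We also study Algorithm \ref{alg:frozen}, which keeps the momentum fixed during a round. This device is borrowed from Mime \cite{mime} and FedCM \cite{fedcm}. As in FedLion, a client uploads one integer vector and one full-precision vector.

\begin{algorithm}[htbp]
\caption{FedLion with frozen momentum}\label{alg:frozen}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $m_0=0$, $\gamma$, $\beta_1$, and $\eta=1-\beta_2^E$.
\FOR{$t=0$ to $T-1$}
\STATE \textbf{On each sampled client $i$:} start from $x_t$.
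\FOR{$s=1$ to $E$}
\STATE Compute $g_{t,i,s}$ and $h_{t,i,s}=\beta_1m_t+(1-\beta_1)g_{t,i,s}$.
\STATE Move by $-\gamma\Sign(h_{t,i,s})$.
\ENDFOR
\STATE Upload $\Delta^i_t$ and $\bar g^i_t=\frac1E\sum_sg_{t,i,s}$.
\STATE \textbf{On the server:} apply \eqref{eq:update} and set $m_{t+1}=(1-\eta)m_t+\frac\eta n\sum_i\bar g_t^i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Efficiency Analysis}
We write $v(j)$ for the $j$-th coordinate of $v$, and $\|v\|$ for its Euclidean norm.

\begin{assumption}\label{asp}
\ \begin{enumerate}
\item[B.1] The client samples are i.i.d.\ across rounds, and the client $\iota(p)$ in each slot is uniform on $\{1,\dots,N\}$. At a point $y$ we observe $g_p=\nabla f_{\iota(p)}(y)+\xi_p$. The $\xi_p$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of the sampling, with $\sigma_j^2=\Sigma_{jj}>0$.
\item[B.2] Each $\nabla f_i$ is Lipschitz on $\Rbb^d$. Near some point $x^*$ each $f_i$ has a Lipschitz Hessian, and $H=\nabla^2f(x^*)\succ0$.
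\item[B.3] $\nabla f_i(x^*)=0$ for every $i$.
\end{enumerate}
\end{assumption}

At a stationary point of $f$, B.3 follows from the heterogeneity condition $\|\nabla f-\nabla f_i\|_1\le\alpha\|\nabla f\|_1$ of \cite{fedlion}, for any value of $\alpha$. The clients may have different Hessians, and no $f_i$ needs to be convex. On the other hand, Gaussian noise and $H\succ0$ are restrictions that \cite{fedlion} does not impose.

Let $\bar\sigma=\sum_j\sigma_j$ and $R_{jj'}=\Sigma_{jj'}/(\sigma_j\sigma_{j'})$. For an averaging rule, define
\begin{gather}
K_{pp'}=\sum_qW_{pq}W_{p'q},\quad \kappa_p=K_{pp}^{-1/2},\quad \rho_{pp'}=\kappa_p\kappa_{p'}K_{pp'},\quad\bar\kappa=\frac1{nE}\sum_{p\in\Ic_0}\kappa_p,\notag\\
\Phi(z)=\frac1{nE\bar\kappa^2}\sum_{p\in\Ic_0}\sum_{p'}\arcsin(z\rho_{pp'}),\qquad X=\Phi(1)-1.\label{eq:price}
\end{gather}
By shift invariance, the columns of $W$ indexed by $\Ic_0$ have total mass $nE$. Hence $\sum_{p'}K_{pp'}\le nE$, and the series converges for $|z|\le1$. We call $X$ the \emph{price} of the rule. It does not depend on the objective, on $\Sigma$ or on $d$.

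\begin{theorem}\label{thm:clt}
Suppose that Assumption \ref{asp} holds, and fix an averaging rule. Set $\gamma=T^{-2/3}$ and $T_0=\lceil T/\log T\rceil$, and let $\hat x_T$ be the average of $x_{T_0},\dots,x_{T-1}$. There is a neighborhood of $x^*$, independent of $T$, such that for every $x_0$ in it, as $T\to\infty$,
\[
\sqrt{nET}\,\nabla f(\hat x_T)\Rightarrow\mathcal N(0,\Gamma),\qquad\Gamma_{jj'}=\sigma_j\sigma_{j'}\Phi(R_{jj'}),
\]
and the second moments converge. In particular,
\begin{equation}\label{eq:l1}
\Ebb\|\nabla f(\hat x_T)\|_1=(1+o(1))\sqrt{\frac{2(1+X)}{\pi}}\,\frac{\bar\sigma}{\sqrt{nET}}.
\end{equation}
If all $f_i$ are equal and strongly convex, these statements hold for every $x_0\in\Rbb^d$.
\end{theorem}

The benchmark is averaged SGD, for which $\Gamma=\Sigma$ \cite{pj}, so that \eqref{eq:l1} holds with $X=0$. No algorithm improves on this in the local asymptotic minimax sense. Indeed, for identical clients with objective $f(x)-\langle\theta,x\rangle$, making the gradient small amounts to estimating a Gaussian mean $\theta$ from $nET$ samples \cite[Ch.~8]{vdv}. Thus $X$ is the proportion of extra samples that the signs cost. Plain signSGD, for example, has $X=\pi/2-1$.

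\begin{theorem}\label{thm:law}
There are universal constants $c,C>0$ with the following property. Let $n,E\ge1$ and $\tau\ge2$, and put
\[
P=\frac1{n\tau}+\frac{\min\{E-1,\tau\}^2}{\tau^3}.
\]
The price of FedLion satisfies $X\ge cP^{2/3}$ for every $\beta_1\in[0,1]$, and $X\le CP^{2/3}$ for $\beta_1=1-P^{1/3}$.
\end{theorem}

The theorem separates three regimes:
\[
\inf_{\beta_1}X\asymp\begin{cases}
(n\tau)^{-2/3},&E-1\le\tau/\sqrt n,\\
(E-1)^{4/3}\tau^{-2},&\tau/\sqrt n\le E-1\le\tau,\\
\tau^{-2/3},&E-1\ge\tau.
\end{cases}
\]
For comparison, suppose that identical clients keep their own momenta and upload only $\Delta$. This rule consists of $n$ independent copies of the rule for $n=1$, so its best price is of order $\tau^{-2/3}$. The momentum upload therefore gains a factor of order $n^{2/3}$ in the first regime, and at most a constant in the last. The gain requires $\beta_1$ to be retuned with $n$, because Lemma \ref{lem:split} below gives $X\ge(1-\beta_1)^2/2$ for all $n$ and $E$.

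The exponent has a simple explanation. The fresh gradient noise, with weight $a$, acts as a dither that linearizes the sign, at a cost of order $a^2$. The slowly varying momentum noise is still distorted by the cubic term of the arcsine, at a cost of order $P^2/a^4$. The two terms of $P$ come from the part of the momentum that the server has averaged and the part that it has not yet seen. Algorithm \ref{alg:frozen} removes the second part.

\begin{theorem}\label{thm:frozen}
There are universal constants $c,C>0$ such that, for all $n,E\ge1$:
\begin{enumerate}
\item[(i)] Every averaging rule of mean age at most $\bar\tau$, where $\bar\tau\ge1$, has $X\ge c(n\bar\tau)^{-2/3}$.
\item[(ii)] For $\tau\ge2$ and $\beta_1=1-(\eta/(nE))^{1/3}$, Algorithm \ref{alg:frozen} is an averaging rule of mean age at most $\bar\tau=\tau+2E$, and it has $X\le C(n\bar\tau)^{-2/3}$.
\end{enumerate}
\end{theorem}

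Hence, in its first regime, tuned FedLion is optimal up to a constant among rules of mean age at most $\tau$, including those that communicate at every step. At $E\asymp\tau$, Algorithm \ref{alg:frozen} improves on it by a factor of order $n^{2/3}$ at comparable staleness. Part (i) concerns models moved by \eqref{eq:update}. It does not restrict a server that moves the model with the full-precision vector.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:clt}}
In this subsection $T$ is large, and constants may depend on everything except $T$. Write $u_t=\frac1n\sum_i\Delta^i_t$, and let $\Fc_t$ be generated by the randomness of the rounds before $t$.

\medskip\noindent\textbf{Step 1: Freezing the iterate.}
Choose an integer $\ell\ge\log T$ with $\ell=O(\log T)$ such that each row of $W$ has mass $O(T^{-3})$ on indices more than $\ell$ rounds old. For $t\ge\ell$ and $p\in\Ic_t$, let $\sum'$ run over $q\in\Ic_{t-\ell}\cup\dots\cup\Ic_t$, and define
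\begin{gather*}
Z_p=\sum\nolimits'W_{pq}\xi_q,\qquad G_p(x)=\sum\nolimits'W_{pq}\nabla f_{\iota(q)}(x),\\
U_t(x,\delta)=\frac1n\sum_{p\in\Ic_t}\Sign\big(Z_p+G_p(x)+\delta\mathbf 1\big).
\end{gather*}
The random function $U_t$ is independent of $\Fc_{t-\ell}$, while $z_t=x_{t-\ell}$ is $\Fc_{t-\ell}$-measurable.

Let $\Omega_1$ be the event that $\|\xi_q\|\le T$ in all rounds $0,\dots,T-1$. Each step has size $O(\gamma)$, so on $\Omega_1$ all $g_q$ are $O(T)$. Moreover, the gradients retained in $\sum'$ are evaluated within $O(\gamma\ell)$ of $z_t$. Hence $\|h_p-Z_p-G_p(z_t)\|_\infty\le\delta:=C\gamma\ell$ on $\Omega_1$. Since the sign is monotone, we have coordinatewise
\begin{equation}\label{eq:sandwich}
U_t(z_t,-\delta)\le u_t\le U_t(z_t,\delta)\qquad\text{on }\Omega_1 .
\end{equation}

Put $F(x,\delta)=\Ebb U_t(x,\delta)$. For $Z\sim\mathcal N(0,\varsigma^2)$ we have $\Ebb\Sign(Z+y)=\erf(y/(\sqrt2\varsigma))$. By Assumption \ref{asp}, $\|G_p(x)\|\le C\|x-x^*\|$ and $\Ebb G_p(x)=(1-O(T^{-3}))\nabla f(x)$, and $Z_p(j)$ has variance $\sigma_j^2\kappa_p^{-2}-O(T^{-3})$. Conditioning on the sampled clients and expanding $\erf$ gives
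\begin{equation}\label{eq:mean}
\begin{aligned}
F(x,0)&=A\nabla f(x)+O\big(\|x-x^*\|^2+T^{-3}\|x-x^*\|\big),\\
F(x,\pm\delta)&=F(x,0)+O(\delta),
\end{aligned}
\end{equation}
where $A=\sqrt{2/\pi}\,E\bar\kappa\,\mathrm{diag}(1/\sigma_j)$.

\medskip\noindent\textbf{Step 2: Localization.}
By \eqref{eq:mean} there is a closed ball $B$ centered at $x^*$, independent of $T$, on which $f$ is strongly convex and
\begin{equation}\label{eq:drift}
\langle\nabla f(x),F(x,0)\rangle\ge c\|x-x^*\|^2 .
\end{equation}
If all $f_i$ are equal and strongly convex, every ball centered at $x^*$ has these properties. Indeed, $G_p(x)=(1-O(T^{-3}))\nabla f(x)$ in that case, and $y\erf(y)\ge cy^2$ on bounded sets.

On $B$ let $V=\sqrt{f-f(x^*)}$. Then $V(x)\asymp\|x-x^*\|$ and $V$ is Lipschitz. From $\nabla V=\nabla f/(2V)$ we get $\|\nabla V(x)-\nabla V(y)\|\le C\|x-y\|/V(x)$ for $x,y\ne x^*$. Put $V_0=\frac13\min_{\partial B}V$. The neighborhood in the theorem is $\{x\in B:V(x)<V_0\}$. In the global case it contains any given $x_0$ once $B$ is large enough.

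For $z_t\in B\setminus\{x^*\}$ define
\[
Y_t=\sum_j\partial_jV(z_t)\;U_t\big(z_t,-\delta\Sign(\partial_jV(z_t))\big)(j),
\]
and put $Y_t=0$ otherwise. In the first case, \eqref{eq:sandwich} gives $\langle\nabla V(z_t),u_t\rangle\ge Y_t$ on $\Omega_1$, while \eqref{eq:mean} and \eqref{eq:drift} give $\Ebb[Y_t\mid\Fc_{t-\ell}]\ge cV(z_t)-C\delta$. The variables $Y_t-\Ebb[Y_t\mid\Fc_{t-\ell}]$ are bounded martingale differences along each residue class modulo $\ell+1$. We apply Azuma's inequality to each class, take a union bound over intervals, and add the classes by Cauchy--Schwarz. This gives an event $\Omega\subset\Omega_1$ of probability $1-O(T^{-10})$ on which
\[
\Big|\sum_{t\in J}\big(Y_t-\Ebb[Y_t\mid\Fc_{t-\ell}]\big)\Big|\le C\ell\sqrt{|J|}\qquad\text{for all intervals }J\subset[\ell,T).
\]

Work on $\Omega$, and set $r=\Lambda\sqrt\gamma\,\ell$ for a large constant $\Lambda$. Call $t\in[\ell,T)$ \emph{active} if $x_t\in B$ and $r\le V(x_t)\le2V_0$. For active $t$, all points within $O(\gamma\ell)$ of $x_t$ lie in $B$ and have $V\ge r/2$. Therefore
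\[
V(x_{t+1})\le V(x_t)-\gamma Y_t+C\gamma^2\ell/r .
\]
Note that $\delta+\gamma\ell/r=o(r)$. So if $t,\dots,t+k-1$ are all active,
\begin{equation}\label{eq:run}
V(x_{t+k})-V(x_t)\le-2c'\gamma rk+C\gamma\ell\sqrt k\le-c'\gamma rk+C'\gamma\ell^2/r\le-c'\gamma rk+r .
\end{equation}
Here $c'$ and $C'$ do not depend on $\Lambda$, and the last step uses $\gamma\ell^2/r=r/\Lambda^2$.

We have $V(x_\ell)\le V_0+o(1)$, and a run of active times that follows a time with $V<r$ starts with $V\le2r$. By \eqref{eq:run} and induction, the iterates never leave $\{x\in B:V(x)<2V_0\}$. Since $\gamma r=\Lambda\ell/T$, a run starting at time $\ell$ lasts at most $2V_0/(c'\gamma r)\le T_0/2$ rounds for large $\Lambda$. From then on $V\le3r$. Thus, on $\Omega$,
\begin{equation}\label{eq:local}
\|x_t-x^*\|\le C_1r=O(T^{-1/3}\log T)\qquad\text{for }T_0-\ell\le t\le T .
\end{equation}

\medskip\noindent\textbf{Step 3: Linearization.}
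Sums over $t$ now run over the $M=T-T_0$ averaged rounds. Let $U^0_t=U_t(x^*,0)=\frac1n\sum_{p\in\Ic_t}\Sign(Z_p)$, and put
\[
D_t^\pm=\mathbf 1\{\|z_t-x^*\|\le C_1r\}\,\big(U_t(z_t,\pm\delta)-U_t^0-F(z_t,\pm\delta)\big).
\]
Then $\Ebb[D_t^\pm\mid\Fc_{t-\ell}]=0$, so terms more than $\ell$ rounds apart are orthogonal. When the indicator is one, a sign in $U_t(z_t,\pm\delta)$ differs from the corresponding sign in $U^0_t$ only if $|Z_p(j)|\le Cr$. This has probability $O(r)$. Hence $\Ebb\|D_t^\pm\|^2=O(r)$ and $\Ebb\|\sum_tD_t^\pm\|^2=O(T\ell r)$.

We have $\delta=O(r^2)$, $z_t-x_t=O(r^2)$ and, near $x^*$, $\nabla f(x)=H(x-x^*)+O(\|x-x^*\|^2)$. Together with \eqref{eq:mean} and \eqref{eq:local}, these give, on $\Omega$,
\[
\sum_tU_t(z_t,\pm\delta)=S+\sum_tD_t^\pm+O(Tr^2),\qquad S:=MA\nabla f(\hat x_T)+\sum_tU_t^0 .
\]
By \eqref{eq:sandwich}, the two left-hand sides enclose $\sum_tu_t=(x_{T_0}-x_T)/\gamma=O(r/\gamma)$. Consequently, on $\Omega$,
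\[
\|S\|\le\Big\|\sum_tD_t^+\Big\|+\Big\|\sum_tD_t^-\Big\|+O(r/\gamma+Tr^2).
\]
Outside $\Omega$ we have the deterministic bound $\|S\|=O(T^2)$. It follows that
\begin{equation}\label{eq:rep}
(\Ebb\|S\|^2)^{1/2}=O(T^{1/3}\log^2T)=o(\sqrt T).
\end{equation}

\medskip\noindent\textbf{Step 4: The limit.}
The sequence $U_t^0$ is bounded, centered, stationary and $\ell$-dependent. Centered jointly Gaussian variables with correlation $z$ have signs with correlation $\frac2\pi\arcsin z$ \cite{vanvleck}. The correlation of $Z_p(j)$ and $Z_{p'}(j')$ tends to $R_{jj'}\rho_{pp'}$. Its absolute value is at most $2\rho_{pp'}$, because the weights are nonnegative. By dominated convergence,
\[
\frac1M\mathrm{Cov}\Big(\sum_tU^0_t\Big)_{jj'}\to\frac{2}{\pi n^2}\sum_{p\in\Ic_0}\sum_{p'}\arcsin(R_{jj'}\rho_{pp'})=\frac{(A\Gamma A)_{jj'}}{nE}.
\]
Split the sum into blocks of length $\lfloor T^{1/4}\rfloor$ separated by gaps of length $\ell$. The gaps and the last incomplete block have total variance $O(T^{3/4}\ell^2)=o(T)$. The block sums are i.i.d.\ and bounded by $o(\sqrt T)$, so Lindeberg's theorem applies. With \eqref{eq:rep} and $M/T\to1$, this proves convergence in law and of second moments. Equation \eqref{eq:l1} follows by uniform integrability. \qed

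\subsection{Two Sources of the Price}
From here on, $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. Let $\psi(z)=\arcsin z-z$. Its power series gives $z^3/6\le\psi(z)\le z^3$ on $[0,1]$, and $\psi(1)>1/2$. We will use the following consequence of shift invariance. If a nonnegative summand is invariant under a common shift of all its indices, and one index is restricted to $\Ic_0$, then the sum does not depend on which index is restricted.

\begin{lemma}\label{lem:split}
Let $\theta_q=\sum_p\kappa_pW_{pq}$. The mean of $\theta_q$ over $\Ic_0$ is $\bar\kappa$, and $X=X_{\rm lin}+X_{\rm sgn}$, where
\[
X_{\rm lin}=\frac1{nE}\sum_{q\in\Ic_0}\Big(\frac{\theta_q}{\bar\kappa}-1\Big)^2,\qquad
X_{\rm sgn}=\frac1{nE\bar\kappa^2}\sum_{p\in\Ic_0}\sum_{p'}\psi(\rho_{pp'})\ge\frac1{2\bar\kappa^2}.
\]
\end{lemma}
\begin{proof}
Shift invariance gives $\sum_{q\in\Ic_0}\theta_q=nE\bar\kappa$ and $\sum_{p\in\Ic_0}\sum_{p'}\rho_{pp'}=\sum_{q\in\Ic_0}\theta_q^2$. Now substitute $\arcsin z=z+\psi(z)$ in \eqref{eq:price}. The inequality keeps only the terms $p'=p$.
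\end{proof}

The first part is the cost of weighting the samples unequally. The second is the cost of the nonlinearity.

\begin{lemma}\label{lem:age}
A rule of mean age at most $\bar\tau$, where $\bar\tau\ge1$, has $X_{\rm sgn}\gtrsim(n\bar\tau)^{-2/3}$.
\end{lemma}
\begin{proof}
Let $L=\lceil2\bar\tau\rceil$, and let $W'$ keep the entries of $W$ of age less than $L$. By Markov's inequality, each row of $W'$ has mass at least $1/2$. Let $Q$ be the set of pairs $(p,p')$ with $p\in\Ic_0$ whose times differ by less than $L$, so that $|Q|\le2n^2EL$. By shift invariance and Cauchy--Schwarz,
\[
\sum_Q\rho_{pp'}\ge\sum_{q\in\Ic_0}\Big(\sum_p\kappa_pW'_{pq}\Big)^2\ge\frac{nE\bar\kappa^2}4 .
\]
H\"older's inequality gives $\sum_Q\rho_{pp'}^3\ge|Q|^{-2}(\sum_Q\rho_{pp'})^3$, and hence $X_{\rm sgn}\gtrsim\bar\kappa^4/(nL)^2$. Multiplying by $X_{\rm sgn}^2\ge\bar\kappa^{-4}/4$ yields $X_{\rm sgn}^3\gtrsim(n\bar\tau)^{-2}$.
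\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}
Put $\nu=\min\{(E-1)b,1\}$, so that $P=b/n+b\nu^2\le1$. Either $E=1$ and $\nu=0$, or $\nu\ge b$. Define
\[
c_k=\sum_{l\ge0}w_lw_{l+k},\qquad\lambda_{s,k}=\sum_{l=0}^{s-1}w_lw_{l+k}.
\]
Let $p$ have local step $s$, and let $|p'|-|p|=k\ge0$. From \eqref{eq:W},
\begin{equation}\label{eq:cov}
K_{pp'}=\begin{cases}
c_k/n&\text{in different rounds},\\
(c_k-\lambda_{s,k})/n&\text{in the same round and different slots},\\
(c_k-\lambda_{s,k})/n+\lambda_{s,k}&\text{in the same round and slot}.
\end{cases}
\end{equation}
In particular, $K_{pp}=v_s$ depends only on $s$, and $v_{s+1}-v_s=(1-1/n)w_s^2$ for $1\le s<E$. Since $w_l\le b$ for $l\ge1$ and $\sum_{l\ge1}w_l^2\le b$,
\begin{equation}\label{eq:v}
a^2\le v_1\le a^2+b/n,\qquad 0\le v_E-v_1\le b\nu .
\end{equation}
Extend $\kappa_s=v_s^{-1/2}$ to all integers with period $E$. Then $\theta_q$ also depends only on the local step, and
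\begin{equation}\label{eq:theta}
\theta_s=\sum_{k\ge0}w_k\kappa_{s+k}.
\end{equation}

\medskip\noindent\textbf{Upper bound.}
Take $a^3=P$. Then $b/n\le a^2$ and $(b\nu)^3\le(b\nu^2)^2\le a^6$. By \eqref{eq:v}, $a^2\le v_s\le3a^2$ for all $s$.

For $k\ge1$ and $l\ge0$ we have $w_{l+k}\le b\beta_2^{k-1}$. Therefore $c_k\le b\beta_2^{k-1}$ and $\lambda_{s,k}\le(a+\nu)b\beta_2^{k-1}$. For different slots at the same time, $K_{pp'}\le b/n$. Summing over the cases of \eqref{eq:cov},
\[
\sum_{p'\ne p}K_{pp'}^3\lesssim\frac nb\Big(\frac bn\Big)^3+\frac\nu b(a+\nu)^3b^3\lesssim\frac{b^2}{n^2}+a^3b^2\nu+b^2\nu^4\lesssim a^6,
\]
where we used $b^2\nu\le b\nu^2\le a^3$. Hence $\sum_{p'}\rho_{pp'}^3\lesssim1$, and $X_{\rm sgn}\lesssim a^2$.

Write $\osc$ for the maximum minus the minimum over a period. By \eqref{eq:v}, $\osc\kappa\lesssim\bar\kappa\,b\nu/a^2$. By \eqref{eq:theta}, $\theta_s=a\kappa_s+(1-a)\phi_s$, where $\phi_s=b\kappa_{s+1}+\beta_2\phi_{s+1}$ is a convex combination of values of $\kappa$. Thus $\osc\phi\le\osc\kappa$ and $|\phi_s-\phi_{s+1}|\le b\osc\kappa$, which together give $\osc\phi\le\nu\osc\kappa$. Using $b\nu\le a^2$ and $b\nu^2\le a^3$, we obtain
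\[
X_{\rm lin}\le\Big(\frac{\osc\theta}{\bar\kappa}\Big)^2\lesssim\Big(\frac{(a+\nu)b\nu}{a^2}\Big)^2\le4a^2 .
\]
So $X\lesssim a^2=P^{2/3}$.

\medskip\noindent\textbf{Lower bound.}
Let $a\in[0,1]$ be arbitrary. Lemma \ref{lem:age} gives $X\gtrsim(b/n)^{2/3}$, which settles the cases $n=1$ and $E=1$. It remains to show that $X\gtrsim(b\nu^2)^{2/3}$ for $n,E\ge2$. Since $\bar\kappa^{-2}\ge a^2$, Lemma \ref{lem:split} gives $X\ge a^2/2$, so we may assume that $a\le1/2$.

The sequence $v_1,\dots,v_E$ is positive, increasing and concave. Hence $v_s\ge v_E(s-1)/(E-1)$, and
\begin{equation}\label{eq:rest}
\sum_{s=2}^E\kappa_s\le2E\kappa_E .
\end{equation}
The value $\kappa_1$ is not controlled in this way, because the momentum has just been averaged at the first step. We distinguish whether this step dominates the round.

\emph{Case 1: $\kappa_1\le8E\kappa_E$.} Then $\bar\kappa\le10\kappa_E$, so $X_{\rm sgn}\gtrsim v_E$. Let $L=\min\{E-1,\lfloor1/b\rfloor\}\ge1$, so that $Lb\asymp\nu$. As $a,b\le1/2$, we have $w_l\ge b/32$ for $1\le l\le2L$. Consider steps $s,s'\in(E/2,E]$ in the same round and slot with $|s-s'|<L$. There are at least $EL/4$ such ordered pairs per slot. For each of them $\min\{s,s'\}-1\ge\lceil L/2\rceil$, so \eqref{eq:cov} gives
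\[
K_{pp'}\ge\sum_{l=1}^{\lceil L/2\rceil}w_lw_{l+|s-s'|}\gtrsim Lb^2 .
\]
Since $\rho_{pp'}\ge K_{pp'}/v_E$, these pairs show that
\[
X_{\rm sgn}\gtrsim v_E\,L\,(Lb^2/v_E)^3\asymp b^2\nu^4/v_E^2 .
\]
Multiplying by $X_{\rm sgn}^2\gtrsim v_E^2$ gives $X^3\gtrsim(b\nu^2)^2$.

\emph{Case 2: $\kappa_1>8E\kappa_E$.} Now $v_E>64E^2v_1$. By \eqref{eq:v}, $a^2\le v_1\le(E-1)b^2/(63E^2)$, so $a\le b/4$. Let $\omega=\exp(2\pi\mathrm i/E)$ and $\hat\kappa=\frac1E\sum_{s=1}^E\kappa_s\omega^{-s}$, and define $\hat\theta$ likewise. By \eqref{eq:rest}, $\kappa_1\ge4\sum_{s=2}^E\kappa_s$, and so $|\hat\kappa|\ge3\bar\kappa/5$. By \eqref{eq:theta},
\[
\frac{|\hat\theta|}{|\hat\kappa|}=\Big|\sum_{k\ge0}w_k\omega^k\Big|=\frac{|a(1-\omega)+b\omega|}{|1-\beta_2\omega|}\ge\frac{b/2}{b+2\pi/E}\gtrsim\nu .
\]
As $\omega\ne1$, Parseval's identity gives $X_{\rm lin}\ge|\hat\theta|^2/\bar\kappa^2\gtrsim\nu^2$. Finally, $\nu^2\ge(b\nu^2)^{2/3}$ because $\nu\ge b$. \qed

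\subsection{Proof of Theorem \ref{thm:frozen}}
Part (i) follows from Lemmas \ref{lem:split} and \ref{lem:age}. For part (ii), put $\epsilon=\eta/(nE)=a^3$. The nonzero weights of Algorithm \ref{alg:frozen} are $W_{pp}=a$, and $W_{pq}=(1-a)\epsilon(1-\eta)^{k-1}$ when $q$ lies $k\ge1$ rounds before $p$. This is an averaging rule of mean age at most $E/\eta+E$. From $Eb/(1+Eb)\le\eta\le\min\{1,Eb\}$ we get $\max\{\tau,E\}\le E/\eta\le\tau+E$. So the mean age is at most $\bar\tau=\tau+2E$, and $\epsilon\le3/(n\bar\tau)$.

All $K_{pp}$ are equal and every column of $W$ sums to one, so $X_{\rm lin}=0$. Also $a^2\le K_{pp}\le a^2+\epsilon\le2a^2$. Suppose that $p'\ne p$ lies $k\ge0$ rounds after $p$. Then $W_{p'q}\le\epsilon(1-\eta)^{\max\{k-1,0\}}$ whenever $W_{pq}>0$, and so $K_{pp'}$ obeys the same bound. Therefore
\[
\sum_{p'\ne p}K_{pp'}^3\lesssim nE\epsilon^3/\eta=\epsilon^2=a^6 .
\]
Lemma \ref{lem:split} now gives $X\lesssim a^2\lesssim(n\bar\tau)^{-2/3}$. \qed

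\section{Size of the Price}

\subsection{Default Hyperparameters}
For $E=1$, equations \eqref{eq:price} and \eqref{eq:cov} reduce to
\[
X=v\Big[\psi(1)+(n-1)\psi\Big(1-\frac{a^2}v\Big)+2n\sum_{k\ge1}\psi\Big(\frac{c_k}{nv}\Big)\Big],\qquad v=a^2+\frac{(1-a)^2b}{n(2-b)},
\]
where $c_k=(1-a)b\beta_2^{k-1}\big(a+(1-a)\beta_2/(1+\beta_2)\big)$. Table \ref{tab} evaluates this series and involves no training runs. For centralized Lion ($n=1$), the default $\beta_1=0.9$ of \cite{lion} is within five percent of the best entry. For $n=100$, the best entry moves to $\beta_1=0.97$ and is about $21$ times smaller, close to $n^{2/3}\approx21.5$.

\begin{table}[htbp]
\centering
\begin{tabular}{c|ccccccc}
$\beta_1$&0&0.8&0.88&0.9&0.95&0.97&0.99\\\hline
$n=1$&57&2.5&1.4&1.5&3.7&6.2&8.9\\
$n=100$&57&2.3&0.82&0.57&0.15&0.070&0.66
\end{tabular}
\caption{The price $X$ in percent, rounded, for $\beta_2=0.99$ and $E=1$.}\label{tab}
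\end{table}

The EMNIST experiments of \cite{fedlion} use $n=\tau=100$ and $E\in\{5,10,20\}$, which straddles the scale $\tau/\sqrt n=10$. Our assumptions do not cover those networks, but this shows that the transition lies at practical parameter values.

\subsection{Correlated Noise}
A price of a few percent in \eqref{eq:l1} can be a large factor in the loss. Suppose that $H=\Sigma$, as in a well-specified likelihood model. By Theorem \ref{thm:clt} and \eqref{eq:local}, the limit law of $nET(f(\hat x_T)-f(x^*))$ has mean $\frac12\tr(\Sigma^{-1}\Gamma)$, against $d/2$ for averaged SGD. Expanding the arcsine in \eqref{eq:price} gives $\Phi(z)=(1+X_{\rm lin})z+\sum_{k\ge3}X_kz^k$, with $X_k\ge0$ and $\sum_kX_k=X_{\rm sgn}$.

Assume that $\sum_{j'\ne j}|R_{jj'}|^3\le1/2$ for every $j$. By Gershgorin's theorem, the entrywise powers of $R$ of order $k\ge3$ then have eigenvalues in $[\frac12,\frac32]$. The ratio of the two means is therefore
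\[
1+X_{\rm lin}+\mu\,X_{\rm sgn}\frac{\tr(R^{-1})}d\qquad\text{for some }\mu\in[\tfrac12,\tfrac32].
\]
The factor $\tr(R^{-1})/d$ is unbounded under this assumption. To see this, take $d\ge3$ and let all off-diagonal entries of $R$ decrease to $-1/(d-1)$.

\section{Conclusion}
For Gaussian gradient noise near a shared nondegenerate minimizer, we computed the exact asymptotic cost of moving the model by FedLion's integer vectors. With $\beta_1$ tuned, the full-precision momentum upload reduces this cost by a factor of order $n^{2/3}$ as long as $E-1\le\tau/\sqrt n$, and the gain falls to a constant once $E$ reaches $\tau$. Freezing the momentum during a round gives the optimal order among averaging rules of the same mean age, for every $E$. We have not treated non-Gaussian noise, clients with different minimizers, or momentum horizons that grow with $T$, and the exponents may differ in those settings.

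\end{document}
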